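# Exploration Without Estimation: The Sampling Allocations Realizable by Finite-Memory Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an agent that moves among regions with unknown Bernoulli safety parameters and should visit each region with a frequency that depends on those parameters. We ask when a single finite-memory policy achieves the desired frequencies exactly, for all parameter values at once. A complete characterization is obtained on every connected graph: the frequencies must be subtraction-free rational functions of the odds, and no set of regions with parameter 1/2 may trap the agent. For the regularized inverse-squared-gap allocation $\mu_\ell\propto 1/((p_\ell-\frac12)^2+\lambda^2)$, the least number of memory states is exactly $\lfloor \pi/(2\arctan 2\lambda)\rfloor+1$, whatever the number of regions. For the unregularized allocation with gaps at least $\Delta$, we determine the trade-off between memory and sampling efficiency. In particular, $\Theta(\Delta^{-1}\ln(1/\eta))$ states are necessary and sufficient to come within a factor $1+\eta$ of the optimum.

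**Keywords:** Experiment Design, Finite-Memory Policies, Markov Chains, Bernoulli Factories

## 1. Introduction

An agent that labels regions as safe or unsafe should spend most of its time where the labels are hardest to decide. Raghavan and Johansson (2026) design a policy that maps the current region and observation to the next region, so that the stationary distribution is proportional to the inverse squared gaps. The gaps are unknown, so the policy is recomputed from estimates. However, a policy that reacts to observations already has a stationary distribution that depends on the true parameters. Could one fixed policy have the right stationary distribution in every environment, with no estimation at all?

Some allocations are known to arise in this way. The play-the-winner rule (Robbins, 1952; Zelen, 1969) samples in proportion to $1/(1-p_\ell)$. Response-adaptive designs reach general targets through running estimates, which need unbounded counters (Hu et al., 2009). Work on finite-memory bandits concerns the share of time given to the best arm (Cover and Hellman, 1970; Liu and Halpern, 2020). For parameter-dependent Markov chains, the matrix-tree theorem has given bounds on the sensitivity and expressivity of stationary distributions (Owen and Horowitz, 2023; Floyd et al., 2024).

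The closest exact result is due to Mossel and Peres (2005). They show that a finite automaton reading a $p$-coin can simulate an $f(p)$-coin precisely when $f:(0,1)\to(0,1)$ is rational over $\mathbb Q$. With several parameters, a representation with nonnegative coefficients is needed (Paes Leme and Schneider, 2026). In that problem the tosses used for the computation do not affect the output. In ours the tosses are the output, since every observation used to decide where to go is itself a visit. This creates a new obstruction. For instance, an automaton can easily output an index with probability proportional to $p_\ell$, but no finite-memory agent can sample in these proportions.

We identify this obstruction and prove that it is the only additional one (Theorem 6). We then find the exact memory needed for the regularized inverse-squared-gap allocation (Theorem 8), and the best efficiency attainable with a given memory (Theorem 9). To our knowledge, these results are new.

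The paper is organized as follows. Section 2 states the model and the problems. Section 3 presents an exploration algorithm based on a single counter. Section 4 contains the characterization and the memory bounds, and Section 5 concludes.

## 2. Problem Formulation

Subsection 2.1 defines the policies, and subsection 2.2 states the two problems.

### 2.1. Model

The regions $V=\{1,\dots,m\}$, $m\ge2$, are the vertices of a connected undirected graph $G$. For $S\subset V$, let $\partial S$ be the set of regions outside $S$ that have a neighbor in $S$. Each step spent in region $\ell$ produces an independent Bernoulli$(p_\ell)$ observation, where $p\in(0,1)^m$ is unknown. We write
$$q_\ell=1-p_\ell,\qquad x_\ell=p_\ell/q_\ell,\qquad \beta_\ell=|p_\ell-\tfrac12|.$$

**Definition 1** *A policy consists of disjoint nonempty finite sets $Z_1,\dots,Z_m$ and two stochastic matrices $\pi_0,\pi_1$ on $Z=\bigcup_\ell Z_\ell$, none of which depends on $p$. In state $z\in Z_\ell$, the agent observes $y$ in region $\ell$ and draws its next state from $\pi_y(z,\cdot)$. Transitions may only join equal or adjacent regions, and $\pi_0+\pi_1$ must be irreducible. The memory of the policy is $K=\max_\ell|Z_\ell|$.*

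The induced chain has transition matrix
$$P(z,z')=q_\ell\,\pi_0(z,z')+p_\ell\,\pi_1(z,z'),\qquad z\in Z_\ell,$$
and a unique stationary distribution $\rho$. The *allocation* of the policy is the map $\mu^\pi_\ell(p)=\rho(Z_\ell)$. Replacing $\pi_y$ by $(I+\pi_y)/2$ makes the chain aperiodic and preserves the allocation. The stationary policies of Raghavan and Johansson (2026) correspond to $K=1$ on the complete graph.

We often describe a policy as a finite-state routine that almost surely returns to its initial state. Its state space is then the set of reachable states, and its allocation is proportional to the expected numbers of observations per cycle.

Let $\mathcal R$ be the set of ratios of nonzero polynomials in $x=(x_1,\dots,x_m)$ with nonnegative real coefficients. These functions are called *subtraction-free*. The set $\mathcal R$ contains every $p_\ell$ and $q_\ell$, and it is closed under sums, products and quotients.

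### 2.2. Problem Description

A map $\mu$ from $(0,1)^m$ to the positive probability vectors on $V$ is *realizable* if one policy satisfies $\mu^\pi(p)=\mu(p)$ for all $p$.

**Problem 1** *Characterize the realizable maps.*

By Hoeffding's inequality, majority votes over $\lceil\ln(m/\delta)/(2\beta_\ell^2)\rceil$ observations from each region $\ell$ give correct labels with probability at least $1-\delta$. By the ergodic theorem, as $\delta\to0$ a fixed policy collects these observations in time
$$\big(\tfrac12+o(1)\big)\ln(1/\delta)\,\max_\ell\frac1{\mu^\pi_\ell\beta_\ell^2}.$$
The maximum is smallest for $\mu^\star_\ell\propto\beta_\ell^{-2}$. This is the target of Raghavan and Johansson (2026), except that we omit their cap on large gaps. The worst-case ratio to the optimum is the *loss*
$$\Lambda(\pi)=\sup_{p:\ \min_\ell\beta_\ell\ge\Delta}\ \max_\ell\frac{\mu^\star_\ell(p)}{\mu^\pi_\ell(p)} .$$
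Let $\Lambda_K$ be the infimum of the loss over policies with memory at most $K$. Since $\mu^\star$ is undefined when a gap vanishes, we also consider $\mu^\lambda_\ell\propto1/(\beta_\ell^2+\lambda^2)$ for $\lambda>0$.

**Problem 2** *Find the least memory that realizes $\mu^\lambda$, and determine how $\Lambda_K$ depends on $K$, $m$ and $\Delta$.*

Memory here refers to the states that control the motion. It does not include any record of the data kept for the final labels.

## 3. Algorithm

Algorithm 1 moves by a symmetric random walk and uses a counter to decide how long each visit lasts. A saturating counter with rare randomized exits is a device of Hellman and Cover (1970). We allow exits and idling at every level, and show that this gives exact control of the mean length of a visit as a function of $p_\ell$.

---

**Algorithm 1** Counter-Based Exploration

**Require:** For each region, an integer $K\ge1$ and numbers $r_0,\dots,r_{K-1},a_0,\dots,a_K\in(0,1)$.

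**repeat**

1. Begin a visit to the current region with counter $i=0$.
2. Observe $y$. With probability $1-r_i$, do nothing. Otherwise take an *active* step:
   - If $y=0$, end the visit with probability $a_i$, and otherwise set $i\leftarrow\max\{i-1,0\}$.
   - If $y=1$ and $i<K-1$, set $i\leftarrow i+1$.
   - If $y=1$ and $i=K-1$, end the visit with probability $a_K$.
3. If the visit has not ended, return to step 2.
4. Move to each neighbor with probability $1/m$, and stay with the remaining probability.

---

The walk in step 4 has a uniform stationary distribution. The allocation is therefore proportional to the mean visit lengths.

**Proposition 2** *Let $H(x)=\sum_{i=0}^{K-1}H_ix^i$ and $D(x)=\sum_{i=0}^KD_ix^i$ have all coefficients positive. For every sufficiently small $\varepsilon>0$, the parameters can be chosen so that a visit to a region with odds $x$ has mean length*
$$\varepsilon^{-2}\,\frac{(1+x)H(x)}{D(x)}\qquad\text{for all }x>0 .$$

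**Proof** Let $\Gamma$ be the substochastic matrix of the counter at active steps. The mean length is $\sum_i(I-\Gamma)^{-1}_{0i}/r_i$. Write
$$J(a)=(1+x)(I-\Gamma)=J_0+J_1(a).$$
All entries are affine in $x$. The matrix $-J_0$ generates the birth-and-death chain on $\{0,\dots,K-1\}$ with upward rate $x$ and downward rate 1. The matrix $J_1(a)$ is linear in $a$ and has row sums $a_0,\dots,a_{K-2},\,a_{K-1}+a_Kx$.

By the matrix-tree theorem, every row of $\operatorname{adj}J_0$ equals $(1,x,\dots,x^{K-1})$. Since $\det J_0=0$, Jacobi's formula gives
$$\det J(a)=\sum_{i=0}^Ka_ix^i+\text{terms of degree at least two in }a .$$
Put $a=\varepsilon b$ and $r_i=\varepsilon/h_i$. The mean length becomes
$$\varepsilon^{-2}(1+x)\,\frac{\sum_ih_i\,(\operatorname{adj}J(\varepsilon b))_{0i}}{\varepsilon^{-1}\det J(\varepsilon b)} .$$
The numerator and denominator of the fraction have degrees at most $K-1$ and $K$ in $x$. Their coefficients define a map $\Phi_\varepsilon(h,b)\in\mathbb R^{2K+1}$ that is polynomial in $(\varepsilon,h,b)$, and $\Phi_0$ is the identity. By the implicit function theorem, $\Phi_\varepsilon(h,b)=(H,D)$ has a solution for all small $\varepsilon$, which tends to $(H,D)$ as $\varepsilon\to0$. Hence all $a_i$ and $r_i$ lie in $(0,1)$ for small $\varepsilon>0$. ■

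## 4. Analysis

We first solve Problem 1 and then Problem 2. For a policy, set $w(z,z')=\pi_0(z,z')+x_\ell\pi_1(z,z')$ for $z\in Z_\ell$. Let $t_z$ be the sum, over the spanning trees of $Z$ directed toward $z$, of the product of the edge weights $w$. Let $F_\ell=\sum_{z\in Z_\ell}t_z$.

The first lemma is standard. Its last assertion is a form of the sensitivity bound of Owen and Horowitz (2023).

**Lemma 3** *We have $\rho(z)\propto(1+x_\ell)t_z$ for $z\in Z_\ell$, so $\rho(z)\in\mathcal R$ and $\mu^\pi_\ell\propto(1+x_\ell)F_\ell$. The degree of $F_\ell$ is at most $|Z_\ell|-1$ in $x_\ell$, and at most $|Z_j|$ in $x_j$ for $j\neq\ell$. For nonempty $S$, the function $\ln\mu^\pi(S)$ is $K$-Lipschitz in each $\ln x_j$.*

**Proof** The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $\rho(z)$ is proportional to the same tree sum with weights $P$. A tree has one edge leaving each state other than its root, which gives the formula and the degrees. If $A\neq0$ has nonnegative coefficients and degree at most $K$ in $x_j$, then $\partial\ln A/\partial\ln x_j\in[0,K]$. The function $\mu^\pi(S)$ is a ratio of two such polynomials. ■

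The next fact belongs to Handelman's (1985) theory of positive polynomials. We include a proof.

**Lemma 4** *If $g\in\mathcal R$ is bounded, then $M-g\in\mathcal R$ for all sufficiently large constants $M$.*

**Proof** Write $g=A/B$ with nonnegative coefficients, and let $A_\alpha x^\alpha$ be a nonzero term of $A$. Then $\alpha$ lies in the convex hull of the exponents of $B$. Otherwise a separating vector $u$ would make $g$ unbounded along $x_j=e^{su_j}$, $s\to\infty$. The convex weights can be taken rational, so $x^{N\alpha}$ occurs in $B^N$ for some $N\geq 1$. For small $c_\alpha>0$ it follows that
$$B-c_\alpha x^\alpha=\frac{B^N-(c_\alpha x^\alpha)^N}{\sum_{i=0}^{N-1}B^i(c_\alpha x^\alpha)^{N-1-i}}\in\mathcal R .$$
Multiply by $A_\alpha/(c_\alpha B)$ and sum over $\alpha$. This proves the claim for $M=\sum_\alpha A_\alpha/c_\alpha$, and hence for all larger $M$. ■

Let $\mathcal C$ be the set of vectors $g\mu^\pi$, where $g\in\mathcal R$ and $\pi$ is a policy on $G$. The following lemma shows that policies can be mixed with weights that depend on $p$, without the observations needed to produce the weights disturbing the mixture.

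**Lemma 5** *The set $\mathcal C$ is closed under addition, and under multiplication of one coordinate by a constant $s\ge1$.*

**Proof** For the second claim, let every state of $Z_\ell$ idle with probability $1-1/s$. This multiplies the unnormalized stationary weights on $Z_\ell$ by $s$.

For the first claim, take policies $\pi^1,\pi^2$ with allocations $\mu^1,\mu^2$, and take $g_1,g_2\in\mathcal R$. Fix a state $z_i$ of $\pi^i$ in region 1. A *round* of $\pi^i$ starts at $z_i$ and ends at the first return to $z_i$ after every region has been observed. Adjoining to the state the set of regions already observed in the round gives a policy with the same allocation, whose cycles are the rounds. By Kac's formula and Lemma 3, a round has mean length $T_i\in\mathcal R$ and mean observation counts $T_i\mu^i$.

Write $g_i/T_i=A_i/B_i$ with nonnegative coefficients. Let $d\ge1$ bound the degrees of $B_1A_2$ and $B_2A_1$ in each variable, and put
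$$b_i=\varepsilon\,B_iA_{3-i}\prod_\ell q_\ell^d .$$
This is a nonnegative combination of the terms $\prod_\ell p_\ell^{\alpha_\ell}q_\ell^{d-\alpha_\ell}$. Each term is the probability of one particular outcome of $d$ observations per region. For small $\varepsilon$ the coefficients are at most 1, so they define a randomized test on such observations that accepts with probability $b_i$. This step is a block simulation in the sense of Mossel and Peres (2005).

Now execute each step of $\pi^i$ as two observations in the same region. The first is *spare*, and the second drives $\pi^i$. A *block* consists of $d$ rounds. In each round, store the first spare observation from each region. The spare observations are independent of the driving path, so a block stores $d$ independent observations per region. At the end of the block, apply the test and erase them. On rejection, run another block of $\pi^i$. On acceptance, start a block of the other policy. The switch is allowed because $z_1$ and $z_2$ lie in the same region.

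This routine has finitely many states. By Wald's identity, its mean counts over a cycle through both policies are
$$\sum_{i=1}^2\frac{2d\,T_i\mu^i}{b_i}=\frac{2d}{\varepsilon A_1A_2\prod_\ell q_\ell^d}\,(g_1\mu^1+g_2\mu^2).$$
Its allocation is therefore $(g_1\mu^1+g_2\mu^2)/(g_1+g_2)$. ■

**Theorem 6 (Realizable allocations)** *A map $\mu$ is realizable on $G$ if and only if both of the following hold.*

*(i) $\mu_\ell\in\mathcal R$ for every $\ell$.*

*(ii) For every nonempty $S\subsetneq V$,*
$$\inf\Big\{\frac{\mu(\partial S)}{\mu(S)}\ :\ p\in(0,1)^m,\ p_j=\tfrac12\text{ for all }j\in S\Big\}>0 .$$

**Proof** *Necessity.* Condition (i) follows from Lemma 3. For (ii), take a state $z$ located in $S$. By irreducibility there is a path, of some length $n$, from $z$ to a state $z'$ located in $\partial S$, all of whose earlier states are located in $S$. When $p_j=1/2$ on $S$, the probability of this path is a constant $c_z>0$. Thus
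$$\mu(\partial S)\ge\rho(z')\ge\rho(z)P^n(z,z')\ge c_z\rho(z).$$
Dividing by $c_z$ and summing over $z$ gives (ii).

*Sufficiency.* We first realize $\mu$ up to bounded factors, and then remove those factors.

*Step 1: an inequality for all $p$.* By (i), there is an integer $d\ge1$ such that every $\ln(\mu(\partial S)/\mu(S))$ is $d$-Lipschitz in each $\ln x_j$. Also $e^{-|\ln x_j|}\ge p_jq_j$. Moving the coordinates in $S$ to $1/2$ and using (ii), we obtain a constant $c\in(0,1]$ such that
$$\mu(\partial S)\ge c\,v_S\,\mu(S),\qquad v_S:=\prod_{j\in S}(p_jq_j)^d, \tag{1}$$
for all $p$ and all nonempty $S\subsetneq V$.

*Step 2: elementary policies.* Call an ordering $\sigma$ of $V$ *connected* if every $S_k=\{\sigma_1,\dots,\sigma_k\}$ induces a connected subgraph. For each such $\sigma$ and each $k$, fix a walk $W_k$ inside $S_k$, with stays allowed. It starts and ends at $\sigma_1$ and observes each region of $S_k$ at least $2d$ times. The walk *succeeds* if its first $2d$ observations in every region of $S_k$ are $1,0,\dots,1,0$. This has probability $v_{S_k}$.

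Consider the policy that starts with $W_1$. After $W_k$, it runs $W_{k+1}$ if $k<m$ and $W_k$ succeeded, and it restarts otherwise. In one cycle, $W_k$ is run with probability $u_k=\prod_{i<k}v_{S_i}$, which decreases in $k$. Region $\sigma_k$ occurs only in $W_k,\dots,W_m$. Hence the vector $\nu^\sigma\in\mathcal C$ of mean counts per cycle satisfies
$$u_k\le\nu^\sigma_{\sigma_k}\le Cu_k, \tag{2}$$
where $C$ does not depend on $p$, $\sigma$ or $k$.

*Step 3: realization up to bounded factors.* Summing over connected orderings, define
$$g_\sigma=\Big(\sum_j\frac{\nu^\sigma_j}{\mu_j}\Big)^{-1}\in\mathcal R,\qquad\nu=\sum_\sigma g_\sigma\nu^\sigma .$$
By Lemma 5, $\nu\in\mathcal C$. Since $g_\sigma\nu^\sigma_\ell\le\mu_\ell$, we have $\nu_\ell\le m!\,\mu_\ell$.

For a lower bound, fix $p$ and $\ell$. Set $\sigma_1=\ell$, and for $k\geq2$ let $\sigma_k$ maximize $\mu_j(p)$ over $j\in\partial S_{k-1}$. This ordering is connected, and (1) gives
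$$\mu_{\sigma_k}\ge\frac cm\,v_{S_{k-1}}\,\mu_\ell\ge\frac cm\,u_k\,\mu_\ell .$$
The outer inequality also holds for $k=1$. By (2), $g_\sigma\ge c\mu_\ell/(Cm^2)$ and $\nu^\sigma_\ell\ge1$. Therefore $\nu_\ell\ge c\mu_\ell/(Cm^2)$.

*Step 4: exact correction.* The functions $h_\ell=\mu_\ell/\nu_\ell$ and $1/h_\ell$ are bounded and belong to $\mathcal R$. By Lemma 4, for a large constant $M_1$,
$$M_1h_\ell-1=h_\ell(M_1-1/h_\ell)\in\mathcal R\quad\text{for all }\ell.$$
After replacing $\nu$ by $\nu/M_1$, we may thus assume that $h_\ell-1\in\mathcal R$. By Lemma 4 again, there is $M>1$ with $M-h_\ell\in\mathcal R$ for all $\ell$. Let $s=m(M-1)$ and let $e_\ell$ be the unit vectors. Then
$$\mu=\sum_\ell\frac{M-h_\ell}{s}\,\nu+\sum_\ell\frac{h_\ell-1}{s}\,(\nu+s\nu_\ell e_\ell).$$
Lemma 5 shows that $\mu\in\mathcal C$. Its coordinates sum to one, so it is an allocation. ■

The graph matters. The allocation $\mu\propto(1,p_3,1)$ is realizable on a triangle. It is not realizable on the path $1-2-3$, where (ii) fails for $S=\{1\}$. This dependence disappears for separable targets.

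**Corollary 7** *Let $f_\ell:(0,1)\to(0,\infty)$. The allocation $\mu_\ell\propto f_\ell(p_\ell)$ is realizable if and only if every $f_\ell$ is rational and $\inf f_\ell>0$.*

**Proof** Condition (i) forces $f_\ell$ to be rational, and (ii) with $S=V\setminus\{\ell\}$ forces $\inf f_\ell>0$. Conversely, a polynomial that is positive on $(0,\infty)$ is a ratio of polynomials with nonnegative coefficients. This is Poincaré's theorem; see Motzkin and Straus (1969). It gives (i), and the positive infima give (ii). ■

Thus the weight of a region may be unbounded, as in play-the-winner, but it cannot approach zero. Sampling in proportion to the safety $p_\ell$, or to the variance $p_\ell q_\ell$, is impossible with any finite memory.

We turn to Problem 2. Let $\kappa(f)$ be the least $K$ such that $f=(1+x)H(x)/D(x)$, where $H$ and $D$ have nonnegative coefficients and degrees at most $K-1$ and $K$. Let $\kappa^+(f)$ be the least $K$, possibly infinite, for which all $2K+1$ coefficients can be taken positive.

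**Theorem 8 (Least memory)** *On every connected graph:*

*(a) A policy realizing $\mu_\ell\propto f_\ell(p_\ell)$ has $|Z_\ell|\ge\kappa(f_\ell)$ for all $\ell$. If all $\kappa^+(f_\ell)$ are finite, Algorithm 1 realizes this allocation with $|Z_\ell|=\kappa^+(f_\ell)$.*

*(b) The least memory that realizes $\mu^\lambda$ is $\lfloor\pi/\theta\rfloor+1$, where $\theta=2\arctan2\lambda$.*

**Proof** (a) Fix all coordinates other than $p_\ell$ and take $j\ne\ell$. By Lemma 3, $f_\ell$ is a constant multiple of $(1+x_\ell)F_\ell/F_j$, which gives the lower bound. For the upper bound, apply Proposition 2 in all regions with the same $\varepsilon$.

(b) Here $f$ is a constant multiple of $(1+x)^2/Q(x)$, where $Q(x)=1-2x\cos\theta+x^2$ and $0<\theta<\pi$. It is classical that the least degree of a nonzero multiple of $Q$ with nonnegative coefficients is $\lceil\pi/\theta\rceil$; see Kepka and Korbelář (2012). We use the classical sine multiplier and imaginary-part argument. The case $K\theta=\pi$ needs a further argument.

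Suppose $K\theta>\pi$. Put $\varphi=\pi/K<\theta$ and $U(x)=\sum_{i=0}^{K-2}\sin((i+1)\varphi)x^i$. The polynomials
$$H=(1+x)U,\qquad D=QU=(1+x^K)\sin\varphi+2(\cos\varphi-\cos\theta)\,xU$$
have degrees $K-1$ and $K$, and all their coefficients are positive. By (a), memory $K$ suffices.

Now suppose that a policy with memory $K$ realizes $\mu^\lambda$ and that $K\theta\le\pi$. Set $x_j=1$ for $j\ge3$. Lemma 3 gives the polynomial identity
$$(1+x_2)\,Q(x_1)\,F_1=(1+x_1)\,Q(x_2)\,F_2 . \tag{3}$$
Write $F_2=\sum_{k=0}^Kc_k(x_2)x_1^k$. Taking $x_1=e^{\mathrm i\theta}$ and $x_2>0$ yields $\sum_kc_ke^{\mathrm ik\theta}=0$, with all $c_k\ge0$.

If $K\theta<\pi$, the imaginary part forces $c_1=\dots=c_K=0$. Then $c_0=0$ too, which is impossible. So $K\theta=\pi$ and $K\ge2$, and the same equation gives $c_1=\dots=c_{K-1}=0$ and $c_0=c_K$. By symmetry,
$$F_2=(1+x_1^K)\,g_2(x_2),\qquad F_1=(1+x_2^K)\,g_1(x_1) \tag{4}$$
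for polynomials $g_1,g_2$. Setting $x_1=0$ in (3) shows that $g_1(0)>0$.

We claim that the exponents of $x_j$ in a single $t_z$ form an interval of integers. The terms of $t_z$ come from trees directed toward $z$ in which each edge carries a label $y$ with $\pi_y>0$ on that edge. The exponent of $x_j$ counts the edges with label 1 that start in $Z_j$. We use a standard exchange argument. Given two labeled trees, replace the outgoing edges of the first by those of the second, one state at a time, in order of increasing depth in the second. Every intermediate graph is a tree directed toward $z$. Indeed, a processed state reaches $z$ along the second tree, and any other state follows the first tree until it meets $z$ or a processed state. Each replacement changes the exponent by at most one, which proves the claim.

Let $o(z)$ be the least exponent of $x_1$ in $t_z$. By (4), $F_1$ contains the monomials $1$ and $x_2^K$, but no monomial of degree one in $x_2$. By the claim, these two monomials come from different states. So two states of $Z_1$ have $o=0$. Likewise, a state of $Z_2$ that contributes a term of degree $K$ in $x_1$ has $o=K$.

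The balance equation at $z'\in Z_\ell$ reads $(1+x_\ell)t_{z'}=\sum_zt_z\,w(z,z')$. Along every possible transition $z\to z'$ it gives
$$o(z')\le o(z)+\mathbf 1\{z\in Z_1\}.$$
Follow a path from a state with $o=0$ to a state with $o=K$. For each $k<K$, the first transition that takes $o$ above $k$ starts at a state of $Z_1$ with $o=k$. Hence $o$ takes all the values $0,\dots,K-1$ on $Z_1$, and it takes the value 0 twice. This contradicts $|Z_1|\le K$. ■

For example, $\lambda=0.01$ requires exactly 79 memory states, for any number of regions.

The two bounds in (a) differ only in degenerate cases. To see this, let a sensor flip each observation with probability $\xi\in[0,\frac12)$, and put $f^\xi(p)=f((1-\xi)p+\xi q)$. A representation of size $K$ is a ratio of homogeneous forms in $(p,q)$ of degrees $K-1$ and $K$. Additional noise makes all their coefficients positive, so
$$\kappa(f^{\xi'})\le\kappa^+(f^{\xi'})\le\kappa(f^\xi)\qquad\text{for }\xi<\xi'<\tfrac12 .$$
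If $\kappa(f)$ is finite, the nonincreasing integer $\kappa(f^\xi)$ has finitely many jumps. Thus $\kappa(f^\xi)=\kappa^+(f^\xi)$ for all but finitely many $\xi$.

**Theorem 9 (Memory and efficiency)** *There are absolute constants $c,C>0$ such that, on every connected graph and for all $K\ge1$ and $0<\Delta\le1/8$,*
$$c\,\min\Big\{m,\frac1{(K\Delta)^2}\Big\}e^{-CK\Delta}\ \le\ \Lambda_K-1\ \le\ C\min\Big\{m,\frac1{(K\Delta)^2}\Big\}e^{-cK\Delta}.$$

**Proof** *Upper bound.* The symmetric walk has memory 1 and loss at most $\min\{m,1/(4\Delta^2)\}$. For $K\ge2$, let $k=\lfloor K/2\rfloor$. Apply Proposition 2 with $2k$ states to
$$H=(1+x)(1+x+\dots+x^{k-1})^2,\qquad D=1+x^{2k}+\zeta(x+\dots+x^{2k-1}).$$
As $\zeta\downarrow0$, the ratio $D/(1+x^{2k})$ tends to 1 uniformly on $x>0$. Moreover,
$$\frac{(1+x)H}{1+x^{2k}}=\frac1{4\beta^2}\Big(1-\frac1{\cosh(k\ln x)}\Big).$$
Since $\beta\ge\Delta$ implies $|\ln x|\ge4\Delta$, we obtain
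$$\Lambda_K-1\le\frac1{\cosh(4k\Delta)-1}=\frac1{2\sinh^2(2k\Delta)} .$$
The upper bound follows from these two policies, using $k\ge K/3$ and $\sinh u\ge ue^{u/2}/2$.

*Lower bound for $K\Delta\le1/100$.* Fix a policy with memory at most $K$ and allocation $\mu$. Set $\ln x_j=1/(4K)$ for all $j$. All gaps then equal $\frac12\tanh\frac1{8K}\ge\frac1{17K}>\Delta$. Choose $\ell$ with $\mu_\ell\le1/m$, and lower $p_\ell$ to $\frac12+\Delta$. By Lemma 3 we now have $\mu_\ell\le e^{1/4}/m$, whereas $\mu_\ell^\star\ge1/(1+m(17K\Delta)^2)$. Hence
$$\Lambda(\pi)\ge\frac{e^{-1/4}}{1/m+(17K\Delta)^2}.$$
The right side exceeds $1.4$, so subtracting 1 changes it by at most a constant factor.

*Lower bound for $s:=K\Delta>1/100$.* The minimum in the statement is at most $10^4$. It therefore suffices to show that $\eta:=\Lambda(\pi)-1\ge ce^{-Cs}$, and we may assume $\eta\le1$.

Write $p_j=\frac12+\Delta u_j$. On $[1,2]^m$ we have $\mu_j\ge\mu_j^\star/(1+\eta)$ for all $j$, so $\sum_j|\mu_j-\mu^\star_j|\le2\eta$. By averaging, we can fix an index $\ell$ and values $u_j\in[1,2]$, $j\neq\ell$, such that, with $u=u_\ell$,
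$$\int_1^2|\mu_\ell-\mu_\ell^\star|\,du\le\frac{2\eta}m . \tag{5}$$
Here $\mu^\star_\ell=1/(1+au^2)$ with $(m-1)/4\le a\le m-1$. Thus $\mu^\star_\ell\le4/(m+3)$ on $[1,2]$. It follows that $\mu_\ell\le6/m$ somewhere on this interval, and that $1-\mu_\ell\ge(1-\mu^\star_\ell)/2\ge1/10$ throughout it.

For $u\in[0,2]$ we have $0\le\ln x_\ell\le9\Delta$. Applying Lemma 3 to $\{\ell\}$ and to its complement gives, at $u=0$,
$$\mu_\ell(0)\le6e^{9s}/m,\qquad1-\mu_\ell(0)\ge e^{-9s}/10 . \tag{6}$$

Lemma 3 also gives $\mu_\ell=A(u)/B(u)$, where $A$ and $B$ are nonnegative combinations of the polynomials $(1+2\Delta u)^i(1-2\Delta u)^{K-i}$. Normalize so that $B(0)=1$. For complex $u$,
$$|A(u)|\le\mu_\ell(0)e^{2s|u|},\qquad|B(u)|\le e^{2s|u|}.$$
Define the polynomials $E=B-(1+au^2)A$ and $\Psi(u)=\int_1^uE$. On the disc $|u|\le3$, (6) gives $|E|\le55e^{15s}$, and so $|\Psi|\le M:=220e^{15s}$. On $[1,2]$ we have $E=B\,(1+au^2)(\mu^\star_\ell-\mu_\ell)$, so (5) gives $|\Psi|\le8\eta e^{4s}\le\eta M$.

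Let $\omega(u)$ be the harmonic measure of the slit in the domain $\{|u|<3\}\setminus[1,2]$. The two-constants theorem (Ransford, 1995), which is the maximum principle for $\ln|\Psi|$, gives $|\Psi(u)|\le M\eta^{\omega(u)}$. The minimum $\omega_0$ of $\omega$ on $|u|=1/2$ is a positive absolute constant. By (6) and Cauchy's estimate,
$$e^{-9s}/10\le E(0)=\Psi'(0)\le2M\eta^{\omega_0}.$$
Hence $\eta\ge(e^{-24s}/4400)^{1/\omega_0}$. ■

Table 1 summarizes the consequences. In the worst case, the best fixed policy that uses only the current region and observation improves on uniform exploration by at most a constant factor. The re-estimation in the algorithm of Raghavan and Johansson (2026) therefore cannot simply be dropped. For the purpose of long-run allocation, however, it can be replaced by one counter of $\log_2(1/\Delta)+\log_2\ln(1/\eta)+O(1)$ bits.

| Strategy | Memory states | Loss |
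|---|---|---|
| Uniform | $1$ | $\Theta(\min\{m,\Delta^{-2}\})$ |
| Best policy with $K=1$ | $1$ | $\Theta(\min\{m,\Delta^{-2}\})$ |
| Algorithm 1, small memory | $\Theta(1/(\Delta\sqrt L))$ | at most $L$, for $2\le L\le c\min\{m,\Delta^{-2}\}$ |
| Algorithm 1, large memory | $\Theta(\Delta^{-1}\ln(1/\eta))$ | at most $1+\eta$, for $0<\eta\le c$ |

Table 1: Memory and loss, where $c$ is a small absolute constant. In the last two rows, the order of the memory is optimal among all policies.

## 5. Conclusion and Future Work

We characterized the allocations that a fixed finite-memory policy can realize in all environments simultaneously. For inverse-squared-gap sampling, a single counter attains the exact minimum memory for the regularized target. For the unregularized target, it attains each loss in the ranges of Table 1 with the optimal order of memory.

These results concern long-run frequencies and allow arbitrary real transition probabilities. The constructions use rare transitions, and we have not bounded their mixing times. The best mixing time for a given allocation and memory remains open, as does the least memory for non-separable targets.

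## References

V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8(2):189–192, 1989.

T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory*, 16(2):185–195, 1970.

C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan. Limits on the computational expressivity of non-equilibrium biophysical processes. arXiv:2409.05827, 2024.

D. Handelman. Positive polynomials and product type actions of compact groups. *Memoirs of the American Mathematical Society*, 54(320), 1985.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3):765–782, 1970.

F. Hu, L.-X. Zhang, and X. He. Efficient randomized-adaptive designs. *Annals of Statistics*, 37(5A):2543–2560, 2009.

T. Kepka and M. Korbelář. The lowest-degree polynomials with non-negative coefficients. arXiv:1210.6868, 2012.

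X. Liu and J. Y. Halpern. Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 124, 2020.

E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25(6):707–724, 2005.

T. S. Motzkin and E. G. Straus. Divisors of polynomials and power series with positive coefficients. *Pacific Journal of Mathematics*, 29(3), 1969.

J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nature Communications*, 14, 2023. See also arXiv:2112.07777.

R. Paes Leme and J. Schneider. Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595, 2026.

A. Raghavan and K. H. Johansson. Trajectory-level experimental design for fast safety parameter estimation of unknown environments by autonomous systems. 2026.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

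H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58(5):527–535, 1952.

M. Zelen. Play the winner rule and the controlled clinical trial. *Journal of the American Statistical Association*, 64(325):131–146, 1969.
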